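# Network-Free Inference for Spillover Effects in Longitudinal Data: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spillover effect of a treatment history can be estimated by a weighted regression of the average outcome in a unit's neighborhood on the unit's own history. This paper shows that when neighborhoods are wide, inference needs neither the true interference network nor an additive model. Consider a sequentially randomized study with $N$ units, a fixed number of periods, bounded outcomes, and evenly overlapping neighborhoods of at least $m$ units. Outcomes and time-varying confounders may be arbitrary functions of treatments on a hidden network whose degrees, counting feedback, are at most $K$. If $K=o(\sqrt m)$ and $mK^4\le N^b$ for some $b<1$, then twice the ordinary robust variance, plus an arbitrarily small multiple of $1/(Nm)$, gives uniformly valid large-sample intervals. The square root is sharp. For regular neighborhoods with $\sqrt m\ll K\le\min(m,N/m)$, every uniformly valid interval is, in some model and with non-vanishing probability, longer by a factor of order $K/\sqrt m$. In long panels with summable interference and known propensity scores, the ordinary robust variance needs no doubling when outcomes are averaged over many subsequent periods, even for direct effects.

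## 1 Introduction

Many studies follow connected units over time and ask what one unit's treatments do to the units around it. An economist may ask how a household's years in a transfer program affect its village, and a political scientist how a public project changes voting a few kilometers away. Wang and Jetsupphasuk (2021), henceforth WJ, give such questions an estimand, the average marginalized response (AMR). Building on Robins et al. (2000) and Wang et al. (2025), they estimate it by inverse probability weighting in a marginal structural model (MSM). The researcher's neighborhoods only determine whose outcomes are averaged, and need not describe how interference travels.

However, this freedom is lost at the inference stage. The intervals of WJ require interference to decay in a metric that the researcher observes. Kinship, trade or commuting can link distant units, and those links may be missing from the data. This raises two questions. Can one build intervals of the usual order of length without observing the channels of interference? If so, how much hidden interference can they absorb?

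In this paper, we answer both in terms of the neighborhood size $m$ and the degree $K$ of the hidden network. For bounded outcomes, a fixed number of periods, and propensity scores bounded away from zero and one, we prove a finite-sample inequality for the linearized estimator:
$$
\text{true standard deviation}\ \le\ \sqrt2\times\text{classical standard error}\ +\ \frac{CK}{m\sqrt N}.
$$
Responses may contain interactions of every order, and one unit's treatment may change the confounders and later treatments of others. Interactions enter only through the last term.

We then show that doubling the ordinary robust variance, with a small floor against degeneracy, gives valid intervals when $K=o(\sqrt m)$. This also needs even overlap of the neighborhoods and $mK^4\le N^b$ with $b<1$. The researcher supplies no network, no bandwidth and no value of $K$. Conversely, for regular neighborhoods with $\sqrt m\ll K\le\min(m,N/m)$, no uniformly valid procedure keeps the classical order of length.

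We give two extensions under summable interference of unbounded range and known propensity scores. The first retains the factor two. The second averages outcomes over a long window after treatment, and there the factor falls to one.

This paper relates to several lines of work. Leung (2022), Gao and Ding (2023), He and Tchetgen Tchetgen (2026), and Li and Liu (2026) estimate variances using an observed network. Without one, Sävje et al. (2021) show that conventional variances for direct effects can be too small, and inflate them by a measure of the amount of interference. Li and Lunde (2026) obtain network-free intervals in spatial autoregressions from a vanishing fraction of the population, at a slower rate.

The closest result is that of Lu, Li and Liu (2024). They prove that doubled variance estimators are conservative for direct and indirect effects in one-period Bernoulli trials, when outcomes are additive in treatments and the hidden network lies inside an observed one. The doubling rule is therefore not new. Adão et al. (2019) also encounter the cross term behind it in linear shift-share designs. Our contribution is to show that wide neighborhoods make additivity unnecessary, to allow feedback over time, and to locate the threshold at which this fails. The idea that higher cumulants wash out under wide windows comes from spectral estimation (Liu and Wu, 2010).

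Sections 2 and 3 present the framework and the estimator. Section 4 states the main results, Section 5 gives the extensions, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 The Framework

### 2.1 Set Up

There are $N$ units and $T$ periods. In period $t$, unit $j$ has confounders $\mathbf L_j^{(t)}$ and then receives a treatment $A_j^{(t)}\in\{0,1\}$. We write $\mathbf A_j$ for its treatment history and $\mathbf V_j^{(t)}=(\mathbf A_j^{(1:t-1)},\mathbf L_j^{(1:t)})$. Its outcome $Y_j$ is measured at the end.

The analysis is design-based. Each $\mathbf L_j^{(t)}$ is a fixed unknown function of all treatments before period $t$, and each $Y_j$ is a fixed unknown function of all treatments. Covariates and shocks are conditioned on, so their dependence across units is unrestricted. We call a pair $u=(j,t)$ a *site*.

### 2.2 Estimands

For a proximity level $d$, the researcher chooses a non-random set $\Omega_j(d)$ for each unit, such as a village or a spatial ring. Define
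$$
m=\min_j|\Omega_j(d)|\ge1,\qquad D_{ji}=\frac{\mathbf 1\{i\in\Omega_j(d)\}}{|\Omega_j(d)|},\qquad \mu_j=\sum_iD_{ji}Y_i .
$$
Let $\mu_j^{\mathbf a}$ be the value of $\mu_j$ when unit $j$'s history is set to $\mathbf a$ and all other units keep following the assignment policy. The AMR and the effect of interest are
$$
\mu(\mathbf a;d)=\frac1N\sum_j\mathrm E[\mu_j^{\mathbf a}],\qquad \tau=\sum_{\mathbf a}c_{\mathbf a}\,\mu(\mathbf a;d),
$$
where $\mathbf c\ne0$ is fixed and $\sum_{\mathbf a}c_{\mathbf a}=0$. Every coefficient of the saturated MSM except the intercept has this form.

**An illustration.** Let $T=1$, assign treatments by fair coins, and put $X_j=2A_j-1$. Units live in villages of size $m$, $\Omega_j(d)$ is $j$'s village, and $\tau=\mu(1;d)-\mu(0;d)$. Unknown to the researcher, the villages are paired, and their residents are matched one-to-one as relatives. Each outcome equals the value of $X$ for the unit's relative. Then $\tau=0$, and all interference bypasses the chosen neighborhoods.

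## 3 Identification and Estimation

### 3.1 Assumptions

**Assumption 1 (Sequential randomization and positivity).** There are independent uniform variables $U_u$, one per site, such that $A_j^{(t)}=\mathbf 1\{U_{(j,t)}\le p_j^{(t)}\}$. The propensity score $p_j^{(t)}$ is a function of $\mathbf V_j^{(t)}$ with values in $[\eta,1-\eta]$, where $\eta>0$.

This is the design-based form of sequential exchangeability.

**Assumption 2 (Propensity scores).** Either the scores are known, or they are fitted by maximum likelihood in a correctly specified logistic model. In the second case, the regressors are bounded functions of $\mathbf V_j^{(t)}$ of fixed dimension, and the smallest eigenvalue of the Fisher information is at least a positive constant times $N$.

### 3.2 Estimator

Let $e_j$ be the product over $t$ of the assignment probabilities of the treatments that $j$ received. Define
$$
w_j(\mathbf a)=\mathbf 1\{\mathbf A_j=\mathbf a\}/e_j,\qquad W_j=\sum_{\mathbf a}c_{\mathbf a}w_j(\mathbf a),\qquad n_{\mathbf a}=\sum_jw_j(\mathbf a).
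$$

**Proposition 1 (WJ).** *Under Assumption 1, $\mu(\mathbf a;d)=N^{-1}\sum_j\mathrm E[w_j(\mathbf a)\mu_j]$.*

Weighted least squares in the saturated MSM gives $\hat\mu(\mathbf a)=\sum_jw_j(\mathbf a)\mu_j/n_{\mathbf a}$. The estimate and its ordinary heteroskedasticity-robust variance are
$$
\hat\tau=\sum_{\mathbf a}c_{\mathbf a}\hat\mu(\mathbf a),\qquad 
\hat v=\sum_{\mathbf a}\frac{c_{\mathbf a}^2}{n_{\mathbf a}^2}\sum_jw_j(\mathbf a)^2\{\mu_j-\hat\mu(\mathbf a)\}^2,
$$
with fitted scores substituted when needed. Note that $\hat v$ treats the rows of the regression as independent. We study the interval
$$
\hat\tau\ \pm\ z_{1-\alpha/2}\sqrt{2\hat v+\lambda/(Nm)}. \tag{1}
$$
The constant $\lambda\ge0$ only guards against degenerate outcomes.

## 4 Large-Sample Theory

The *parents* of a site $(j,t)$ are the earlier sites of $j$ and all sites whose treatments enter $\mathbf L_j^{(1:t)}$. A set of sites is *ancestral* if it contains the parents of each of its members.

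**Assumption 3 (Hidden interference of degree $K$).** There are ancestral sets $\mathcal S_1,\dots,\mathcal S_N$ with $(i,T)\in\mathcal S_i$. Each has at most $K$ sites, and each site lies in at most $K$ of them. The outcomes satisfy
$$
Y_i=y_i^0+\sum_lH_{il}f_l ,
$$
where $f_l\in[-1,1]$ is any function of the treatments in $\mathcal S_l$. The constants $|y_i^0|$ and the absolute row and column sums of the fixed matrix $H$ are at most $B$.

None of these objects is observed, and they need bear no relation to $\Omega_j(d)$. The basic case is $H=I$. For example, if confounders and outcomes respond to neighbors' past treatments and confounders in a hidden graph of maximum degree $\Delta$, one can take $K=T(\Delta+1)^T$. A general $H$ also lets the final outcome pass through a dense linear equilibrium, such as $H=(I-\rho P)^{-1}$ with $P$ doubly stochastic and $|\rho|<1$.

Assumption 3 restricts interference in the confounders as well as the outcomes. It neither implies nor follows from the decay condition of WJ.

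### 4.1 A Variance Bound

Put $r_j=\mu_j-N^{-1}\sum_k\mathrm E\mu_k$. The linearized estimator and the classical variance are
$$
\tilde\tau=\frac1N\sum_jW_jr_j,\qquad v=\frac1{N^2}\sum_j\mathrm E[W_j^2r_j^2].
$$
By Proposition 1, $\mathrm E\tilde\tau=\tau$.

**Theorem 1.** *Under Assumptions 1 and 3, for every $N$, $K$ and choice of neighborhoods,*
$$
\sqrt{\operatorname{Var}\tilde\tau}\ \le\ \sqrt{2v}+\frac{CK}{m\sqrt N},
$$
*where $C$ depends only on $T$, $\eta$, $B$ and $\mathbf c$.*

If the $\mu_j$ vary at least as much as averages of $m$ independent variables, then $v$ is of order at least $1/(Nm)$ when $K=o(\sqrt m)$, and the last term is negligible. The proof shows that the only other term missed by $v$ pairs the marginal effect of $k$ on $j$'s neighborhood with that of $j$ on $k$'s neighborhood. This reciprocal term is at most $v$, up to the remainder.

**An illustration (continued).** In the paired villages, $K=2$, $v=4/(Nm)$ and $\operatorname{Var}\tilde\tau=8/(Nm)$. The factor two is attained, and the uncorrected 95% interval has limiting coverage of about 83%.

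For comparison, take $\Omega_j(0)=\{j\}$, split the units into hidden groups of size $K$, and let $Y_j$ be the product of $X_k$ over the other members of $j$'s group. Then $\operatorname{Var}\tilde\tau=Kv$. Thus no constant correction works for direct effects in short panels, although one does for wide spillover effects.

### 4.2 Asymptotic Distribution

Consider any sequence of studies with $N\to\infty$, keeping $T$, $\eta$, $B$, $\mathbf c$ and the constants in Assumption 2 fixed. We say that neighborhoods *overlap evenly* if $\max_i\sum_jD_{ji}\le B$. Let $s^2=v+1/(Nm)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, neighborhoods overlap evenly, and for a fixed $b<1$,*
$$
K^2/m\to0,\qquad mK^4\le N^b. \tag{2}
$$
*Then there are numbers $\sigma^2\le2v+o(s^2)$ such that:*

*(i) the bounded Lipschitz distance between the law of $(\hat\tau-\tau)/s$ and $\mathcal N(0,\sigma^2/s^2)$ tends to zero;*

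*(ii) $\hat v=v+o_P(s^2)$;*

*(iii) for every fixed $\lambda>0$, the coverage of (1) is at least $1-\alpha-o(1)$. The same holds with $\lambda=0$ if $\liminf Nmv>0$.*

Since the sequence is arbitrary, coverage is uniform over hidden networks and response functions. For bounded $K$, condition (2) allows any $m\to\infty$ with $m\le N^b$.

### 4.3 Sharpness of the Threshold

Call the neighborhoods *regular* if each has $m$ members and each unit belongs to $m$ of them. Villages of equal size and rings on a torus are examples. Take $T=1$, fair coins, and $\tau=\mu(1;d)-\mu(0;d)$. Let $\mathcal M_K$ be the models satisfying Assumption 3 with $H=I$ and $y^0=0$.

**Theorem 3.** *Let $\alpha<1/2$ and $N\to\infty$. Take any regular neighborhoods, with $3\le K\le\min(m,N/m)$. Consider any interval, which may use $K$, whose coverage is at least $1-\alpha-o(1)$ uniformly over $\mathcal M_K$. For all large $N$, there is a model in $\mathcal M_K$ under which, with probability at least $c_\alpha$,*
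$$
\text{length}\ \ge\ \frac{c_\alpha K}{m\sqrt N}\qquad\text{and}\qquad \hat v\le\frac1{c_\alpha Nm}.
$$
*Here $c_\alpha>0$ depends only on $\alpha$.*

The lower bound has the order of the remainder in Theorem 1. On the stated event, the interval is longer than (1) by a factor of order at least $K/\sqrt m$. When $K/\sqrt m\to\infty$, therefore, no multiple of the classical standard error is valid, whichever point estimator is used.

## 5 Extensions

**Interference of Unbounded Range.** Let $O_i$ collect the outcome, treatments and propensity scores of $i$. Let $O_i^{(u)}$ be its value when $U_u$ is redrawn and the study is rerun. Following Wu (2005), put $\delta_{iu}=\|O_i-O_i^{(u)}\|_{L^4}$.

**Assumption 4 (Summable interference).** Outcomes are bounded by $B$. There is a fixed bounded function $\omega>0$, with $\omega(x)\to0$ as $x\to0$, such that for every $x>0$ all row and column sums of the matrix $(\min\{\delta_{iu},x\})$ are at most $\omega(x)$.

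For fixed $T$, this holds if some unobserved metric has at most $n_p$ units at distance $p$ from any unit, influence at that distance is at most $\theta_p$, and $\sum_pn_p\theta_p<\infty$.

**A Longer Period.** Suppose instead that an outcome $Y_i^{(t)}$, depending on treatments up to $t$, is recorded in each of $T+h-1$ periods, where $h\le T$. Use each site $u=(j,t)$ with $t\le T$ as a row of the regression, with the one-period history $A_j^{(t)}$ and its one-period weight. Let $\mu_u$ be the average outcome over $\Omega_j(d)$ and periods $t,\dots,t+h-1$. Then $\tau$ is the effect of one treatment on average outcomes over $h$ periods, with all other treatments following the policy. Assumption 4 now refers to the records $O_i$ of single sites.

**Theorem 4.** *Suppose Assumptions 1 and 4 hold, the propensity scores are known, and neighborhoods overlap evenly. Fix $b<1$.*

*(a) If $T$ is fixed, $m\to\infty$ and $m\le N^b$, then conclusions (i)–(iii) of Theorem 2 hold.*

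*(b) In the long panel, suppose $h\to\infty$, $mh\le(NT)^b$, and $\delta_{iu}\to0$ uniformly as the time lag between $u$ and $i$ grows. Then (i)–(iii) hold with $(N,m)$ replaced by $(NT,mh)$, and $\sigma^2=v+o(s^2)$. If also $\liminf NTmh\,v>0$, then*
$$
(\hat\tau-\tau)/\sqrt{\hat v}\ \Rightarrow\ \mathcal N(0,1).
$$

Part (b) allows $m=1$, so it covers direct effects. Two treatments can substantially affect each other's forward windows only if they occur at nearly the same time, and such pairs become negligible. The result is a counterpart, for nonlinear hidden networks, of the validity of robust standard errors in lag-augmented local projections (Montiel Olea and Plagborg-Møller, 2021).

## 6 Conclusion

Under the conditions of Theorem 2, the neighborhoods that define a spillover effect can remain a mere index at the inference stage. Hidden nonlinear interference and feedback at most double the classical variance, provided the hidden degree is small relative to the square root of the neighborhood size. Theorem 3 shows that this square root cannot be improved.

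The results have limits. They give no correction for small neighborhoods in short panels, and their constants deteriorate with long histories and weak positivity. We do not claim that the second condition in (2) is necessary, and we have not examined coverage numerically. The best constant when $K$ is comparable to $\sqrt m$ remains open.

# Supplementary Material

## A Proofs

Throughout, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|_2$ is the Euclidean norm. Constants $C$ do not depend on $N$, $m$ or $K$. We use the Efron–Stein inequality, $\operatorname{Var}F\le\frac12\sum_u\|F-F^{(u)}\|^2$.

### A.1 Proof for Proposition 1

Fix the uniforms $U_{-j}$ of all units other than $j$, and run the study with $j$'s history forced to equal $\mathbf a$. The propensity scores in this run do not involve $j$'s uniforms. By induction on $t$, the event $\{\mathbf A_j=\mathbf a\}$ is a box in those uniforms. On this box the actual and forced runs coincide, and $e_j$ equals its volume. Hence $\mathrm E[w_j(\mathbf a)\mu_j\mid U_{-j}]=\mu_j^{\mathbf a}$. ∎

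The same argument gives $\mathrm E[w_j(\mathbf a)\mid U_{-j}]=1$ and
$$
\mathrm E[W_j\mid U_{-j}]=0,\qquad \mathrm E[W_j^2\mid U_{-j}]\ge|\mathbf c|_2^2. \tag{A.1}
$$
In particular, $\sigma_j^2:=\mathrm EW_j^2$ is bounded above and away from zero.

### A.2 Two Lemmas

Let $\mathcal A_u$ be the smallest ancestral set containing $u$. Call a uniformly bounded family $(\xi_u)$ *innovations* if each $\xi_u$ is a function of $U_{\mathcal A_u}$ that integrates to zero in $U_u$, whatever the other uniforms are. Telescoping the product that defines $w_j(\mathbf a)$ writes $w_j(\mathbf a)-1$ as a sum of $T$ innovations. Thus $W_j=\sum_t\xi_{(j,t)}$ for a family of innovations.

If $u\ne v$, then $u\notin\mathcal A_v$ or $v\notin\mathcal A_u$. Innovations at distinct sites outside any set $\mathcal S$ are therefore orthogonal given $U_{\mathcal S}$. This is a conditional version of WJ's observation that the weights are uncorrelated. Conditional Bessel's inequality yields
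$$
\sum_{u\notin\mathcal S}\|\mathrm E[\xi_uF\mid U_{\mathcal S}]\|^2\le C\|F\|^2. \tag{A.2}
$$

Let $\mathcal F_i=\sigma(U_{\mathcal S_i})$ and $\mathrm E_i=\mathrm E[\,\cdot\mid\mathcal F_i]$. Both $W_i$ and $f_i$ are $\mathcal F_i$-measurable. Write $j\to i$ if $\mathcal S_i$ contains a site of $j$, which is equivalent to $(j,1)\in\mathcal S_i$. This relation has in-degrees and out-degrees at most $K$.

Every nonempty set of sites lies in at most $K$ of the $\mathcal S_i$. The Hoeffding decomposition therefore gives, for $\mathcal F_i$-measurable $g_i$ and any $F$,
$$
\operatorname{Var}\sum_ig_i\le K\sum_i\operatorname{Var}g_i,\qquad \sum_i\operatorname{Var}(\mathrm E_iF)\le K\operatorname{Var}F. \tag{A.3}
$$

**Lemma A.1.** *Let $\xi,\zeta$ be innovations. Let $\mathcal S,\mathcal S'$ be ancestral, possibly empty, and let $g,g'$ be square-integrable functions of $U_{\mathcal S},U_{\mathcal S'}$ respectively. If $u\notin\mathcal S$, $v\notin\mathcal S'$ and $u\ne v$, then*
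$$
\mathrm E[\xi_ug\,\zeta_vg']=\mathrm E\big[\mathrm E(\zeta_vg\mid U_{\mathcal S'})\,\mathrm E(\xi_ug'\mid U_{\mathcal S})\big].
$$
*Both sides vanish unless $u\in\mathcal S'$ and $v\in\mathcal S$.*

*Proof.* Suppose $u\notin\mathcal S'$. Then $\mathrm E(\xi_ug'\mid U_{\mathcal S})=0$. On the left side, if $u\notin\mathcal A_v$, only $\xi_u$ involves $U_u$. If $u\in\mathcal A_v$, then $v\notin\mathcal A_u$, and $v\notin\mathcal S$ because $\mathcal S$ is ancestral. So only $\zeta_v$ involves $U_v$. Either way the left side is zero. The case $v\notin\mathcal S$ is symmetric.

In the remaining case, $\zeta_vg$ is a function of $U_{\mathcal S}$ and $\xi_ug'$ is a function of $U_{\mathcal S'}$. They are independent given $U_{\mathcal S\cap\mathcal S'}$, and their conditional means are the two factors on the right. ∎

**Lemma A.2.** *If each $g_{iu}$ is centered and $\mathcal F_i$-measurable, then*
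$$
\Big\|\sum_i\sum_{u\notin\mathcal S_i}\xi_ug_{iu}\Big\|^2\le CK\sum_i\sum_{u\notin\mathcal S_i}\|g_{iu}\|^2. \tag{A.4}
$$
*Consequently, for any $F$,*
$$
\sum_i\sum_{k\not\to i}\operatorname{Var}(\mathrm E_i[W_kF])\le CK\|F\|^2. \tag{A.5}
$$

*Proof.* Expand the square over pairs $(i,u),(l,v)$. The terms with $u=v$ sum to $\sum_u\mathrm E[\xi_u^2(\sum_ig_{iu})^2]$, which obeys the bound by (A.3).

By Lemma A.1, the other terms equal $\mathrm E[\mathrm E_l(\xi_vg_{iu})\mathrm E_i(\xi_ug_{lv})]$ and require $u\in\mathcal S_l$ and $v\in\mathcal S_i$. By $2xy\le x^2+y^2$, symmetry and (A.2), their sum is at most
$$
\sum_{i,u}\ \sum_{l:\,u\in\mathcal S_l}\ \sum_{v\notin\mathcal S_l}\|\mathrm E_l(\xi_vg_{iu})\|^2\le CK\sum_{i,u}\|g_{iu}\|^2.
$$

For (A.5), take $g_{iu}=\mathrm E_i[\xi_uF]-\mathrm E[\xi_uF]$ for $u\notin\mathcal S_i$, and let $q=\sum\|g_{iu}\|^2$. Then $q=\mathrm E[F\sum\xi_ug_{iu}]\le\|F\|\sqrt{CKq}$, so $q\le CK\|F\|^2$. Finally, each $W_k$ with $k\not\to i$ is a sum of $T$ innovations outside $\mathcal S_i$. ∎

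### A.3 Proof for Theorem 1

From now on, replace each $f_i$ by $f_i-\mathrm Ef_i$. With $G=DH$ and $\nu_j=\mathrm Er_j$,
$$
r_j=\nu_j+\sum_iG_{ji}f_i,\qquad |G_{ji}|\le B/m.
$$
Put $Z=N\tilde\tau$, $\mathcal V=N^2v$ and $\varepsilon=K\sqrt N/m$. We must show that $\sqrt{\operatorname{Var}Z}\le\sqrt{2\mathcal V}+C\varepsilon$.

Let $G^\circ_{ji}=G_{ji}\mathbf 1\{j\not\to i\}$, and define $r_j^\circ$, $Z^\circ$ and $\mathcal V^\circ$ using $G^\circ$ in place of $G$. Then $r_j^\circ$ is a function of $U_{-j}$.

*Step 1: Removing each unit's own influence.* Since $|r_j-r_j^\circ|\le CK/m$, we have $|\sqrt{\mathcal V}-\sqrt{\mathcal V^\circ}|\le C\varepsilon$. Moreover,
$$
Z-Z^\circ=\sum_if_i\sum_{j\to i}\sum_tG_{ji}\xi_{(j,t)}.
$$
For each $i$, the terms with $(j,t)\in\mathcal S_i$ form an $\mathcal F_i$-measurable variable. Its second moment is at most $CK/m^2$ by orthogonality. By (A.3), the sum of these variables has variance at most $C\varepsilon^2$. At most $TK$ terms remain for each $i$, and (A.4) bounds the second moment of their total by $C\varepsilon^2$. Hence $\operatorname{Var}(Z-Z^\circ)\le C\varepsilon^2$.

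*Step 2: Reduction to marginal effects.* Expand $\|Z^\circ\|^2=\sum_{j,k}\mathrm E[W_jr_j^\circ W_kr_k^\circ]$. The terms with $j=k$ give $\mathcal V^\circ$. For $j\ne k$, terms containing $\nu_j$ or $\nu_k$ vanish, by Lemma A.1 with an empty set. For $j\not\to i$ and $k\not\to l$, the same lemma gives
$$
\mathrm E[W_jf_iW_kf_l]=\mathrm E[\mathrm E_l(W_kf_i)\,\mathrm E_i(W_jf_l)].
$$
Here $\mathrm E_l(W_kf_i)=0$ unless $k\to i$. In particular, the right side is zero when $j=k$. Thus
$$
\|Z^\circ\|^2=\mathcal V^\circ+\sum_{i,l}\mathrm E[F_{il}F_{li}],\qquad F_{il}=\sum_kG^\circ_{kl}\mathrm E_l(W_kf_i).
$$
Each $F_{il}$ has at most $K$ nonzero terms. Cauchy–Schwarz and (A.5) give $\sum_l\operatorname{Var}F_{il}\le CK^2/m^2$, so $\sum_{i,l}|\operatorname{Cov}(F_{il},F_{li})|\le C\varepsilon^2$. Rearranging the products of means gives
$$
\|Z^\circ\|^2=\mathcal V^\circ+\sum_{j,k}M_{jk}M_{kj}+O(\varepsilon^2),\qquad M_{jk}=\mathrm E[r_j^\circ W_k]. \tag{A.6}
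$$

*Step 3: Bounding the reciprocal term.* We have $\mathrm E[f_iW_k]=0$ unless $k\to i$, and $\sum_k(\mathrm E[f_iW_k])^2\le C$ by (A.2). Therefore
$$
M_{jk}^2\le\beta_k:=\frac{CK}{m^2}\sum_i(\mathrm E[f_iW_k])^2,\qquad K\sum_k\beta_k\le C\varepsilon^2.
$$
Using $2xy\le x^2+y^2$ and then discarding the pairs with $k\to j$,
$$
\sum_{j,k}M_{jk}M_{kj}\le\sum_{j,k}\frac{\sigma_j^2}{\sigma_k^2}M_{jk}^2\le Q+C\varepsilon^2,\qquad Q=\sum_j\sum_{k\not\to j}\frac{\sigma_j^2}{\sigma_k^2}M_{jk}^2. \tag{A.7}
$$

It remains to compare $Q$ with $\mathcal V^\circ$. Feedback makes $W_j^2$ and $r_j^\circ$ dependent, so Bessel's inequality does not apply directly. Let
$$
\Lambda_j=\sum_{k\not\to j}M_{jk}W_k/\sigma_k^2,\qquad h_j=W_j^2-\sigma_j^2.
$$
Then $\mathrm E[r_j^\circ\Lambda_j]=\mathrm E\Lambda_j^2=\sum_{k\not\to j}M_{jk}^2/\sigma_k^2$. From $(r_j^\circ)^2\ge2r_j^\circ\Lambda_j-\Lambda_j^2$ we obtain
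$$
\mathcal V^\circ\ge Q+2\sum_j\mathrm E[h_jr_j^\circ\Lambda_j]-\sum_j\mathrm E[h_j\Lambda_j^2].
$$

For $k\not\to j$, we have $\mathrm E[h_jW_k]=0$. Also, $\mathrm E[h_jf_iW_k]=\operatorname{Cov}(h_j,\mathrm E_j[W_kf_i])$, which vanishes unless $k\to i$. Two applications of Cauchy–Schwarz, followed by (A.5), give
$$
\Big|\sum_j\mathrm E[h_jr_j^\circ\Lambda_j]\Big|\le C\sqrt Q\Big(\frac K{m^2}\sum_{i,j}\sum_{k\not\to j}\operatorname{Var}(\mathrm E_j[W_kf_i])\Big)^{1/2}\le C\varepsilon\sqrt Q.
$$
By orthogonality given $\mathcal F_j$, we have $\mathrm E[h_j\Lambda_j^2]=\sum_{k\not\to j}M_{jk}^2\sigma_k^{-4}\mathrm E[h_jh_k]$. By (A.3), $\sum_j(\mathrm E[h_jh_k])^2\le CK$. Hence
$$
\Big|\sum_j\mathrm E[h_j\Lambda_j^2]\Big|\le C\sqrt Q\Big(\sum_k\beta_k\sum_j(\mathrm E[h_jh_k])^2\Big)^{1/2}\le C\varepsilon\sqrt Q.
$$
Thus $\mathcal V^\circ\ge Q-C\varepsilon\sqrt Q$, which implies $\sqrt Q\le\sqrt{\mathcal V^\circ}+C\varepsilon$. With (A.6) and (A.7), this gives $\|Z^\circ\|\le\sqrt{2\mathcal V^\circ}+C\varepsilon$. Step 1 completes the proof. ∎

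### A.4 Proof for Theorem 2

Put $S=Ns$, so that $S^2=\mathcal V+N/m$. Condition (2) gives $\varepsilon=o(S)$ and $K=o(S)$. Even overlap bounds the absolute row and column sums of $G$, and hence its operator norm. By (A.1), $\sum_j\|r_j^\circ\|^2\le C\mathcal V^\circ$, so
$$
\mathrm E|r|_2^2\le CS^2. \tag{A.8}
$$

*Step 1: Normal approximation.* Consider $Z'=\sum_j\ell_j+\sum_{j,i}G_{ji}W_jf_i$, where the $\ell_j$ are bounded, centered and $\mathcal F_j$-measurable. Taking $\ell_j=\nu_jW_j$ gives $Z$. Call $i$ and $l$ adjacent if $\mathcal S_i\cap\mathcal S_l\ne\emptyset$. Each unit is adjacent to at most $K^2$ units.

Expand the $n$th cumulant of $Z'$ multilinearly. A term with $q$ quadratic factors involves $n+q$ variables. By the formula of Leonov and Shiryaev (1959), its cumulant is a sum of products of block cumulants. The sum runs over those partitions of the variables whose blocks form a connected graph, with the quadratic factors as edges. Each block cumulant is bounded, and vanishes unless the block's indices are connected under adjacency.

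Fix a partition with $g$ blocks and a spanning tree on them. Bound each of the $q-g+1$ coefficients $|G_{ji}|$ outside the tree by $B/m$. One index in the root block has $N$ choices. Each tree edge contributes a row or column sum of $|G|$. Given one of its indices, a block of size $p$ has at most $C_nK^{2(p-1)}$ completions. The total is at most
$$
C_nNK^{2(n+q-g)}m^{-(q-g+1)}=C_nNK^{2(n-1)}(K^2/m)^{q-g+1}.
$$
For large $N$, the $n$th cumulant of $Z'/S$ is therefore at most $C_nN(mK^4/N)^{n/2}$ in absolute value. This tends to zero for all $n>2/(1-b)$.

Theorem 1 of Janson (1988) states that if the mean and variance converge and all cumulants beyond some order tend to zero, then the limit is normal, possibly degenerate. Apply it along subsequences. Whenever $\operatorname{Var}Z'=O(S^2)$, the law of $(Z'-\mathrm EZ')/S$ approaches the centered normal law with the same variance.

*Step 2: The sum of squares.* Let $\tilde{\mathcal V}=\sum_jW_j^2r_j^2$ and $J_u=\{i:u\in\mathcal S_i\}$. Redraw $U_u$, and put $x=r-r^{(u)}=G(f-f^{(u)})$ and $y=G^\top(W_j^2r_j)_j$. Then $|x|_2^2\le CK^2/m$, $|y|_2\le C|r|_2$, and
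$$
|\tilde{\mathcal V}-\tilde{\mathcal V}^{(u)}|\le C\sum_{j\in J_u}(r_j^{(u)})^2+C\sum_{i\in J_u}|y_i|+CK^2/m.
$$
Each $J_u$ has at most $K$ members, each unit lies in at most $K$ of these sets, and $r_j$ is bounded. Efron–Stein and (A.8) give $\operatorname{Var}\tilde{\mathcal V}\le CK^2(S^2+\varepsilon^2)=o(S^4)$. Thus $\tilde{\mathcal V}=\mathcal V+o_P(S^2)$.

*Step 3: Normalized weights.* Let $\psi_j$ be bounded and $\mathcal F_j$-measurable. Both parts of (A.3) give
$$
\sum_j\operatorname{Var}(\mathrm E_jr_j)\le\frac{CK}{m^2}\sum_{j,i}\operatorname{Var}(\mathrm E_jf_i)\le C\varepsilon^2.
$$
So $\sum_j|\operatorname{Cov}(\psi_j,r_j)|\le C\sqrt N\varepsilon$. Redrawing one uniform changes $\sum_j\psi_jr_j$ by at most $CK$, so its variance is at most $CNK^2$. Hence
$$
\Big\|\sum_j\psi_jr_j-\sum_j\nu_j\mathrm E\psi_j\Big\|=o(\sqrt NS). \tag{A.9}
$$

Since $\sum_j\nu_j=0$, it follows that $R_{\mathbf a}:=\sum_jw_j(\mathbf a)r_j=o_P(\sqrt NS)$. Orthogonality gives $n_{\mathbf a}=N+O_P(\sqrt N)$. With known scores,
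$$
N\hat\tau=\sum_{\mathbf a}c_{\mathbf a}R_{\mathbf a}N/n_{\mathbf a}=Z+o_P(S).
$$
The residual of unit $j$ is $r_j-R_{\mathbf A_j}/n_{\mathbf A_j}$. By the triangle inequality, $N\sqrt{\hat v}=\tilde{\mathcal V}^{1/2}+o_P(S)$. Together with Theorem 1 and Steps 1–2, this proves (i) and (ii) with $\sigma^2=\operatorname{Var}\tilde\tau$.

*Step 4: Fitted scores.* Let $x_u$ be the logistic regressors and $\gamma$ the coefficient. The variables $\zeta_u=x_u(A_u-p_u)$ are innovations. Put $\Psi_j=\sum_t\zeta_{(j,t)}$, $\Psi=\sum_j\Psi_j$ and $\mathcal I=\operatorname{Var}\Psi$.

By (A.3), the observed information at $\gamma$ is $\mathcal I+O_P(\sqrt{NK})$. The log-likelihood is concave with third derivatives $O(N)$, so $\hat\gamma-\gamma=\mathcal I^{-1}\Psi+o_P(N^{-1/2})$. Uniformly in $j$,
$$
e_j/\hat e_j=1-\Psi_j^\top(\hat\gamma-\gamma)+O_P(1/N).
$$
Since $\sum_j|r_j|=O_P(\sqrt NS)$, fitting changes $R_{\mathbf a}$ by $O_P(S)$ and $n_{\mathbf a}$ by $O_P(\sqrt N)$. The argument for (ii) is thus unchanged. Applying (A.9) to $\psi_j=W_j\Psi_j$ gives
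$$
N\hat\tau=Z-J^\top\mathcal I^{-1}\Psi+o_P(S),\qquad J=\sum_j\nu_j\mathrm E[W_j\Psi_j],
$$
where $|J|_2\le C\min(N,\sqrt NS)$. The leading term has the form treated in Step 1.

In $\operatorname{Cov}(Z,\Psi)=\sum_{j,k}\mathrm E[W_jr_j\Psi_k]$, the terms with $j=k$ give $J+o(\sqrt NS)$ by (A.9). For $u\ne v$, we have $\mathrm E[\xi_u\zeta_v]=0$, and Lemma A.1 shows that $\mathrm E[f_i\xi_u\zeta_v]=0$ unless $u,v\in\mathcal S_i$. The terms with $j\ne k$ therefore sum to
$$
\sum_i\mathrm E\Big[f_i\sum_{j\ne k}G_{ji}(\mathrm E_iW_j)(\mathrm E_i\Psi_k)\Big].
$$
For each $i$, restoring the terms with $j=k$ costs at most $CK/m$. The full double sum is a product of two sums of orthogonal terms, with norms at most $C\sqrt K/m$ and $C\sqrt K$. The display is thus $O(NK/m)=o(\sqrt NS)$. Consequently,
$$
N^2\sigma^2:=\operatorname{Var}(Z-J^\top\mathcal I^{-1}\Psi)=\operatorname{Var}Z-J^\top\mathcal I^{-1}J+o(S^2)\le2\mathcal V+o(S^2),
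$$
which proves (i).

*Step 5: Coverage.* Pass to a subsequence on which $v/s^2\to\rho$ and $\sigma^2/s^2$ converges. The latter limit is at most $2\rho$. Meanwhile, $\{2\hat v+\lambda/(Nm)\}/s^2\to2\rho+\lambda(1-\rho)$ in probability. This limit is positive in both cases of (iii), and the claim follows. ∎

### A.5 Proof for Theorem 3

Let $k$ be the largest odd integer not exceeding $(K-1)/2$, so $k\ge K/6$. The relation $i\in\Omega_j(d)$ defines an $m$-regular bipartite graph, which is a disjoint union of perfect matchings. Taking $k$ of them gives sets $B_i\subseteq\{j:i\in\Omega_j(d)\}$ of size $k$, with each unit in $k$ of the sets. Let $\phi_i=\operatorname{sign}\sum_{j\in B_i}X_j$, where $X_j=2A_j-1$.

Draw $\lfloor N/k\rfloor$ disjoint groups of $k$ units uniformly at random. Give each group $g$ an independent fair sign $\epsilon_g$, and let $h(g)$ be its smallest member. Leftover units have outcome zero. For $i\in g$, define two models:
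$$
\text{Model 0: }\ Y_i=\epsilon_g\phi_i,\qquad\qquad \text{Model 1: }\ Y_i=\epsilon_gX_{h(g)}\phi_i.
$$
For fixed groups and signs, both lie in $\mathcal M_K$. Indeed, take $\mathcal S_i=\{i,h(g)\}\cup B_i$, or $\{i\}$ for leftover units. Each set has at most $k+2\le K$ members, and each unit lies in at most $2k+1\le K$ sets.

Given $X$ and the groups, the variables $\epsilon_gX_{h(g)}$ are again independent fair signs. The two mixtures therefore give the same law to the data.

Now $\tau=2(Nm)^{-1}\sum_j\sum_{i\in\Omega_j(d)}\mathrm E[X_jY_i]$, with the expectation over $X$. In Model 1, each $Y_i$ is even in $X$, so $\tau=0$. In Model 0,
$$
\tau=\frac{2k\,\mathrm E|X_1+\dots+X_k|}{Nm}\sum_g\epsilon_g,\qquad \mathrm E|X_1+\dots+X_k|\ge\sqrt{k/3}.
$$
Under mixture 0, a uniformly valid interval contains both $0$ and $\tau$ with probability at least $1-2\alpha-o(1)$. Put $\pi=(1-2\alpha)/4$. Since $K^2\le N$, the number of groups diverges. By the central limit theorem, if $c>0$ is small enough, then $|\tau|\ge cK/(m\sqrt N)$ except with probability at most $\pi+o(1)$.

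Under the mixture, outcomes in different groups are uncorrelated. Two given units share a group with probability at most $k/N$. Thus $\mathrm E\mu_j^2\le1/m+k/N\le2/m$. With probability tending to one, both arms have at least $N/3$ units, and then $\hat v\le9N^{-2}\sum_j\mu_j^2$. By Markov's inequality, for small $c$ we have $\hat v\le1/(cNm)$ except with probability at most $\pi+o(1)$.

Both inequalities of the theorem therefore hold with probability at least $2\pi-o(1)$ under the mixture, and hence under one of its members. Take $c_\alpha=\min(c,\pi)$. ∎

### A.6 Proof for Theorem 4

We treat both parts together. Let $(n,\bar m)=(N,m)$ in (a) and $(NT,mh)$ in (b). Index the $n$ regression rows by $j$ and the outcomes by $i$. There are $O(n)$ outcomes and sites. The averaging matrix $D$ has entries at most $1/\bar m$ and bounded row and column sums. Put $f_i=Y_i-\mathrm EY_i$ and $S^2=\mathcal V+n/\bar m$.

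*Step 1: Two estimates.* For a family $F=(F_i)$, let $\Gamma(F)$ be the largest row or column sum of the matrix $(\|F_i-F_i^{(u)}\|_{L^4})$. For centered families and non-random $a$,
$$
\Big\|\sum_ia_iF_i\Big\|_{L^4}\le C\Gamma(F)|a|_2,\qquad \operatorname{Var}\sum_{j,i}D_{ji}F_jF_i'\le\frac{Cn}{\bar m}\Gamma(F)^2\Gamma(F')^2. \tag{A.10}
$$
For the first bound, reveal the uniforms one at a time. The martingale difference at $u$ has $L^4$ norm at most $\sum_i|a_i|\|F_i-F_i^{(u)}\|_{L^4}$. Burkholder's inequality and the Schur test give the claim.

For the second, redrawing $U_u$ changes the sum by
$$
\sum_j(F_j-F_j^{(u)})(DF')_j+\sum_i(F_i'-F_i'^{(u)})(D^\top F^{(u)})_i.
$$
By Hölder's inequality and the first bound, this has norm at most $C\Gamma(F)\Gamma(F')/\sqrt{\bar m}$. Now apply Efron–Stein.

The weights are Lipschitz functions of $O_j$, so $\Gamma(f)$ and $\Gamma(w(\mathbf a))$ are bounded. Hence $\|r_j-\nu_j\|_{L^4}\le C/\sqrt{\bar m}$. Since $\sigma_j^2$ is bounded below, we get $|\nu|_2\le CS$ and $\sum_j\|r_j\|_{L^4}^2\le CS^2$.

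Martingale differences also give $|\operatorname{Cov}(w_j(\mathbf a),f_i)|\le C\sum_u\delta_{ju}\delta_{iu}$. So $R_{\mathbf a}$ has mean $O(n/\bar m)$, and by (A.10) it has variance $O(n)$. Thus $R_{\mathbf a}=o_P(\sqrt nS)$. As in Step 3 of Section A.4, it suffices to study $Z$ and $\tilde{\mathcal V}$.

*Step 2: Truncation.* Fix a small $x>0$. Let $\mathcal B_i$ contain $i$'s own sites and every $u$ with $\delta_{iu}>x$. The sizes of these sets, and the number containing any given site, are bounded in terms of $x$. Put $f_i^*=\mathrm E[f_i\mid U_{\mathcal B_i}]$ and $W_j^*=\mathrm E[W_j\mid U_{\mathcal B_j}]$. Define $r^*=\nu+Df^*$, $Z^*$, $\tilde{\mathcal V}^*$ and $\mathcal V^*$ accordingly.

Redrawing the sites outside $\mathcal B_i$ one at a time shows that $\|f_i-f_i^*\|_{L^4}\le\omega(x)$. The influence of $u$ on $f_i-f_i^*$ is thus at most $2\min\{\delta_{iu},\omega(x)\}$. The same holds for the weights, up to a constant. So $\Gamma(f-f^*)$ and $\Gamma(W-W^*)$ are at most $C\omega(\omega(x))$. By (A.10), Hölder's inequality and the triangle inequality,
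$$
\sqrt{\operatorname{Var}(Z-Z^*)}+\big\|\tilde{\mathcal V}^{1/2}-(\tilde{\mathcal V}^*)^{1/2}\big\|\le C\,\omega(\omega(x))\,S, \tag{A.11}
$$
where $C$ does not depend on $x$.

*Step 3: The truncated system.* In this step, constants may depend on $x$. Steps 1 and 2 of Section A.4 use (A.8) but not ancestrality. They therefore apply to $Z^*$ and $\tilde{\mathcal V}^*$, with $\mathcal B_i$ in place of $\mathcal S_i$.

A truncated innovation still depends only on its own uniform and on earlier periods, and still integrates to zero in its own uniform. The $W_j^*$ are therefore uncorrelated. Put $M_{jk}=\mathrm E[r_j^*W_k^*]$ and $P=\sum_j\|W_j^*\|^2\|r_j^*\|^2$. Expanding the variance in cumulants gives
$$
\operatorname{Var}Z^*=P+\sum_{j,k}M_{jk}M_{kj}+O\Big(\frac{\sqrt n|\nu|_2}{\bar m}+\frac n{\bar m^2}\Big),
$$
because each index appears in only boundedly many nonzero third and fourth cumulants. The remainder is $o(S^2)$. Each $r_j^*$ is within $O(1/\bar m)$ of a variable independent of $W_j^*$, so $P=\mathcal V^*+o(S^2)$. By Bessel's inequality,
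$$
\sum_{j,k}M_{jk}M_{kj}\le\sum_{j,k}\frac{\|W_j^*\|^2}{\|W_k^*\|^2}M_{jk}^2\le P.
$$
Thus $\operatorname{Var}Z^*\le2\mathcal V^*+o(S^2)$.

In (b), write $t_j$ for the period of site $j$. There is a fixed $L=L(x)$ such that $k\in\mathcal B_i$ implies $t_i-L\le t_k\le t_i$. Also, $\mathrm E[f_i^*W_k^*]=0$ unless $k\in\mathcal B_i$. Since windows run forward, $M_{jk}M_{kj}\ne0$ forces $|t_j-t_k|\le L$. For such pairs, only outcomes with $t_i\le t_j+2L$ contribute to $M_{jk}$. Bessel's inequality and (A.10) then give
$$
\Big|\sum_{j,k}M_{jk}M_{kj}\Big|\le C\sum_j\sum_{i:\,t_i\le t_j+2L}D_{ji}^2\le\frac{C(2L+1)}h\cdot\frac n{\bar m}=o(S^2).
$$
So $\operatorname{Var}Z^*=\mathcal V^*+o(S^2)$ in this case.

Finally, let $n\to\infty$ and then $x\to0$ in (A.11). The normal approximation, the variance bounds and the consistency of the sum of squares pass to the original system, with $\sigma^2=\operatorname{Var}\tilde\tau$. Coverage follows as in Step 5 of Section A.4, and the last claim of (b) follows from Slutsky's theorem. ∎
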